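# Evaluation of Active Feature Acquisition Methods for High-dimensional MNAR Settings: Percolation Determines the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deployment cost of an active feature acquisition (AFA) agent has to be estimated from incomplete retrospective records. When these are missing-not-at-random (MNAR), graphical criteria establish identification. The resulting formulas rest on complete cases, which become exponentially rare as features are added. We determine what can be learned from $n$ records, for every bounded-degree missingness graph without self-censoring and near every pattern distribution that carries some independent noise. We bound the minimax risk from above and below by the square root of the probability that a feature lies in a connected cluster of order $\log n$ missing features. The upper bound needs no knowledge of the propensity scores. The lower bound holds even when they are known. For independent patterns, polynomial rates give way to inconsistency exactly at the site percolation threshold of the graph. On grids, evaluation above this threshold requires exponentially many records in the number of features. For conditionally independent indicators with nearly independent propensity scores, we show that the relevant parameter is the dispersion of the scores, and that evaluation can succeed at very high missing rates. At the critical point of the triangular lattice, the minimax rate is $(\log n)^{-5/182+o(1)}$.

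## 1 Introduction

An AFA agent buys features one at a time and then predicts a label. Before it is deployed, its expected cost must be estimated from records whose features were chosen by someone else. Von Kleist, Zamanian, Shpitser and Ahmidi [1, 2] call this task active feature acquisition performance evaluation (AFAPE).

Their semi-offline estimators use every record that contains the features requested by the agent. These estimators assume that missingness depends only on always observed variables. For MNAR data, [1] proposes a hybrid estimator, which also requires a record to contain every feature that influences missingness. Suppose, however, that the measurement of each feature depends on a few other features. Then almost every feature influences missingness, and the hybrid estimator is left with almost no records.

It is not clear whether this is a weakness of one estimator or a limit of the data. Identification theory cannot decide the question, because it treats exponentially rare records as available.

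### 1.1 Paper Goal

We ask how accurately an agent can be evaluated from $n$ MNAR records when the number of features is arbitrary. We want the answer for each graph and each pattern distribution, since the analyst postulates the first and observes the second. Informally, the answer is

$$
\text{minimax risk}\;\approx\;\sqrt{\Pr\big(\text{a feature lies in a missing cluster of size at least }\Theta(\log n)\big)}.
$$

### 1.2 Paper Outline and Contributions

Section 2 reviews related work, and Section 3 defines the problem. Section 4 introduces an estimator that reweights one missing cluster at a time.

Section 5 contains the main contribution: **on every graph, the error that this estimator leaves on large clusters cannot be removed by any other estimator** (Theorems 4 and 5). The proof turns the percolation event into two feature distributions that have different costs and almost identical records. It needs no expansion, symmetry or tree structure.

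Section 6 treats heavy missingness. There, signed weights replace the missing rate by a smaller parameter, and the same parameter appears in the lower bound. Section 7 derives exact thresholds and critical rates.

## 2 Background and Related Methods

### 2.1 Active Feature Acquisition Performance Evaluation (AFAPE)

AFAPE was formulated in [2] for time-varying features and in [1] for static features. Kobayashi et al. [3] study evaluation with tabular foundation models under missing-at-random and positivity assumptions. Our setting is the MNAR scenario of [1, Section 6].

### 2.2 Graphical Models for MNAR Data

The no self-censoring model is due to Shpitser [4] and to Sadinle and Reiter [5]. Nabi et al. [6] show that it contains every missing data DAG model whose full law is identified. Malinsky et al. [7] develop its semiparametric theory. Guo and Nabi [8] give recursive weighting estimators for DAG models, and Phung et al. [9] treat patterns without support. These works fix the number of features and do not characterize the minimax risk as it grows.

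The closest precedent for our estimator is Yang and Chen [10]. They impute each connected component of missing variables from records in which the component and its neighbors are observed. They adopt this rule as an identifying restriction, whereas we derive a local identity from the missingness mechanism. Our propensity estimation uses the odds ratio interactions of [5–7].

### 2.3 Lower Bounds and Percolation

The curse of dimensionality of Robins and Ritov [11] disappears when propensity scores are known. Recent MNAR lower bounds [12, 13] concern contamination by arbitrary unknown mechanisms. Our obstruction arises in an identified model with a known mechanism.

Percolation is a familiar tool for bounding the flow of information in one direction, as in disagreement percolation [14] and information percolation [15]. Here it bounds the risk in both directions. Our lower bound uses three standard devices: Le Cam's two-point method, additive secret sharing, and moment matching for multilinear polynomials [16].

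In site percolation, each vertex is open independently with probability $q$. The critical value is denoted by $p_c$. Only Section 7 uses the following published facts.

* **(P1)** On a locally finite vertex-transitive graph with $q<p_c$, the size of the open cluster of a vertex has an exponential tail [17].
* **(P2)** On $\mathbb Z^D$ with $D\ge2$ and $q>p_c$, there is $a>0$ such that a cubic box with $d$ sites contains an open cluster of size at least $ad$ with probability tending to one [18].
* **(P3)** On the triangular lattice, $p_c=1/2$. At $q=1/2$, the cluster of a vertex has at least $k$ sites with probability $k^{-5/91+o(1)}$. This combines the one-arm exponent [19] with Kesten's scaling relation [20].

## 3 AFAPE Problem Definition

### 3.1 Retrospective Data

Let $V=\{1,\dots,d\}$. The underlying features are $X=(X_i)_{i\in V}$, written $X_{(1)}$ in [1]. The label $Y$ is always observed. Each $X_i$ and $Y$ take values in a set of size $m$. The indicator $R_i$ equals $1$ if $X_i$ was measured. We observe $n\ge2$ independent copies of the record $(R,(X_i)_{i:R_i=1},Y)$. The missingness mechanism is $\pi_\beta(r\mid x,y)$.

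### 3.2 AFA and Classification Process

An agent consists of a possibly randomized acquisition policy and a classifier. It acquires at most $B\ge1$ features. Its total cost, covering acquisition and misclassification, is scaled to $[0,1]$.

Given $(X,Y)=(x,y)$, let $p_S$ be the probability that the agent acquires exactly the set $S$. Let $c_S$ be the expectation of its cost times the indicator of that event. The agent sees only what it acquires, so both are known functions of $(x_S,y)$. We have $0\le c_S\le p_S$ and $\sum_Sp_S=1$. The target is

$$
J=\mathbb E\sum_Sc_S(X_S,Y).
$$

Averaging $\sum_Sp_S=1$ over uniform $(x,y)$ gives

$$
\sum_S\|p_S\|_\infty\le m^{B+1}. \tag{1}
$$

### 3.3 Assumptions

As in [1], features are static, are measured without noise, and are not affected by measurement. In addition, a known directed graph $G$ assigns to each feature a set $N(i)\subseteq V\setminus\{i\}$. We write $N(A)=\bigcup_{i\in A}N(i)$.

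* *Local no self-censoring:* For all $(x,y,r)$, the propensity score $\pi_i=\pi_\beta(R_i=1\mid x,y,R_{-i}=r_{-i})$ depends only on $(x_{N(i)},y,r_{N(i)})$.
* *Feature-wise positivity:* The mechanism is positive, and $\kappa\le\pi_i\le1-\kappa$ for some $\kappa\in(0,1/2]$.
* *Bounded degree:* $1\le|N(i)|\le\Delta$, and each feature belongs to at most $\Delta$ of the sets $N(i)$.

Let $\mathcal M$ be the set of laws of $(X,Y,R)$ that satisfy these assumptions. The law of $(X,Y)$ is unrestricted. For a missing data DAG with identified full law, $N(i)$ collects the features whose value or indicator lies in the Markov blanket of $R_i$.

We call a mechanism *parallel* if the $R_i$ are independent given $(X,Y)$.

### 3.4 Problem Definition: Minimax Evaluation

For $\mathcal P\subseteq\mathcal M$, define

$$
\mathcal R_n(\mathcal P)=\sup_{\text{agents}}\ \inf_{\hat J}\ \sup_{P\in\mathcal P}\mathbb E_P|\hat J-J(P)|.
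$$

We localize this risk around a distribution $\mu$ of missingness patterns. Fix any tolerance $s\in(0,1]$ and put

$$
\mathcal M(\mu)=\{P\in\mathcal M:\ \chi^2(P_R\,\|\,\mu)\le s\}.
$$

This restricts only the observable law $P_R$ of the indicators.

For $\varepsilon\in(0,1/2]$, we call $\mu$ *$\varepsilon$-noisy* if it is a mixture of product laws whose missing probabilities lie in $[\varepsilon,1-\varepsilon]$. Any pattern distribution becomes $\varepsilon$-noisy when each indicator is flipped independently with probability $\varepsilon$.

Unless stated otherwise, $c,C,C_1,\dots$ denote positive constants that depend only on $(\Delta,m,B)$.

## 4 Missing Cluster View

### 4.1 Missing Clusters

**Definition 1.** *(Missing cluster).* For $S\subseteq V$, the cluster $K(S)$ consists of the missing members of $S$ and all features reachable from them by steps $i\to j\in N(i)$ that visit only missing features. We write $K(v)=K(\{v\})$.

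Draw $R$ from $\mu$, and then restore each missing feature independently with probability $\gamma$. For the resulting pattern, put

$$
\theta_\mu(k;\gamma)=\max_{v\in V}\Pr(|K(v)|\ge k),\qquad \theta_\mu(k)=\theta_\mu(k;0).
$$

We write $\theta_q(k)$ when features are missing independently with probability $q$.

Call $A$ *admissible* for $S$ if it is a possible value of $K(S)$, and set $\bar A=S\cup N(A)$. Then $A\subseteq\bar A$ and

$$
\{K(S)=A\}=\{R_A=\vec0,\ R_{\bar A\setminus A}=\vec1\}. \tag{2}
$$

Since $K(S)=\bigcup_{v\in S}K(v)$, every $S$ with $|S|\le B$ satisfies

$$
\mu(|K(S)|\ge Bh)\le B\,\theta_\mu(h). \tag{3}
$$

### 4.2 Identification

For $i\in A$, let $r^{A,i}$ be the pattern whose zeros are $\{j\in A:j<i\}$. For $k\ge1$ and $b\in[\kappa,1]$, define

$$
\rho^b_{S,k}=\sum_{\substack{A\text{ admissible}\\|A|<k}}\frac{\mathbb I(R_{\bar A}=\vec1)}{b^{|\bar A|}}\prod_{i\in A}\left(\frac b{\pi_i(X,Y,r^{A,i})}-1\right),
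\qquad J^b_k=\mathbb E\sum_Sc_S\,\rho^b_{S,k}. \tag{4}
$$

Each term involves only features that its indicator requires to be observed. We use $b=1$ until Section 6.

**Theorem 1.** *(Identification up to large clusters).* For every law in $\mathcal M$,

$$
\mathbb E[\rho^1_{S,k}\mid X,Y]=\Pr(|K(S)|<k\mid X,Y).
$$

Consequently $J^1_k\le J\le J^1_k+\tau_k$, where

$$
\tau_k:=1-\mathbb E\sum_Sp_S\,\rho^1_{S,k}\ \le\ m^{B+1}\max_{|S|\le B}\Pr(|K(S)|\ge k).
$$

*Proof.* Fix an admissible $A$ and a pattern with $r_{\bar A}=\vec1$. Switch the indicators in $A$ to zero in increasing order. Switching $i$ multiplies the probability of the pattern by $1/\pi_i-1$. Since $N(i)\subseteq\bar A$, this factor equals the one in (4), whatever the indicators outside $\bar A$ are.

Sum over those outside indicators. By (2), the $A$-th term of $\rho^1_{S,k}$ has conditional mean $\Pr(K(S)=A\mid X,Y)$, which proves the first claim. It follows that

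$$
J-J^1_k=\sum_S\mathbb E\big[c_S\,\mathbb I(|K(S)|\ge k)\big].
$$

The same expression with $p_S$ in place of $c_S$ equals $\tau_k$. Now apply (1). ∎

### 4.3 Estimation

We fit the propensity scores on one half of the data, as described in Appendix A. Substituting them in (4) gives weights $\hat\rho^b_{S,k}$. On the other half we compute the cluster inverse probability weighting (IPW) estimator

$$
\hat J^b_k=\hat{\mathbb E}\Big[\sum_Sc_S\,\hat\rho^b_{S,k}\Big].
$$

**Theorem 2.** *(Error of the cluster IPW estimator).* For every law in $\mathcal M$, every $k\ge1$ and every $b\in[\kappa,1]$,

$$
\mathbb E|\hat J^b_k-J^b_k|\le\kappa^{-C_1k}\,n^{-1/2}.
$$

The proof is in Appendix A. The bound suggests the following scale for cluster sizes:

$$
\ell=\frac{\log(2n)}{\log(1/\kappa)}.
$$

Indeed, with $c=1/(4BC_1)$ and $k=B\lceil c\ell\rceil$, it gives

$$
\mathbb E|\hat J^b_k-J^b_k|\le\kappa^{-C}n^{-1/4}. \tag{5}
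$$

## 5 Minimax Risk on an Arbitrary Graph

The cluster estimator abandons clusters much larger than $\ell$. The model is identified, so another estimator might still recover their contribution by combining many partial records. We show that this is impossible.

### 5.1 Problem Reformulation

Encode a set of missing features by its indicator $\omega\in\{0,1\}^V$. Let $\Phi_{S,k}$ be the unique multilinear polynomial that equals $\mathbb I(|K(S)|\ge k)$ on $\{0,1\}^V$. We will evaluate it outside the unit cube, at rescaled propensity scores.

**Lemma 3.** *(Propensity scores imitate percolation).* Let $(\pi_i)_{i\in V}$ be independent random variables in $[\kappa,1-\kappa]$, and put

$$
b_i=\frac{\mathbb E\pi_i^2}{\mathbb E\pi_i},\qquad z_i=1-\frac{\pi_i}{b_i},\qquad q_i=\frac{\operatorname{Var}\pi_i}{\mathbb E\pi_i^2}. \tag{6}
$$

Then $\mathbb E[z_i\pi_i]=0$ and $\mathbb Ez_i=\mathbb Ez_i^2=q_i$. Moreover,

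$$
\mathbb E\,\Phi_{S,k}(z)=\mathbb E\,\Phi_{S,k}(z)^2=\Pr(|K(S)|\ge k),
$$

where on the right the features are missing independently with probabilities $q_i$.

*Proof.* The choice of $b_i$ gives $\mathbb E[z_i\pi_i]=0$, which is equivalent to $\mathbb E[z_i(1-z_i)]=0$. Also $\mathbb Ez_i=1-(\mathbb E\pi_i)^2/\mathbb E\pi_i^2=q_i$. Thus $z_i$ has the first two moments of a Bernoulli($q_i$) variable.

Both $\Phi_{S,k}$ and its square have degree at most two in each variable. Their expectations are therefore unchanged when $z$ is replaced by independent Bernoulli variables. On Bernoulli inputs, both equal the indicator of the event. ∎

The second moment identity lets us use $\Phi(z)$ to perturb a probability distribution, on any graph and for any $k$. The identity $\mathbb E[z_i\pi_i]=0$ makes the perturbation invisible unless $k$ connected features are observed in the same record.

**Theorem 4.** *(Indistinguishable feature distributions).* Let $\mathcal A\subset[\kappa,1-\kappa]$ have $L$ elements, and let $m\ge2L^\Delta$. Let $Q$ be a joint law of a latent variable $T$ and a vector $\pi\in\mathcal A^V$ whose coordinates are independent given $T$. Define $b_i,z_i,q_i$ by (6), conditionally on $T$. Suppose that, almost surely,

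$$
\mathbb E_Q\big[|z_i|\pi_i\mid T\big]\le\lambda q_i\qquad\text{for all }i. \tag{7}
$$

Fix $v\in V$ and $k\ge1$. Let $\theta$ be the probability that $|K(v)|\ge k$ when $T$ is drawn from $Q$ and features are then missing independently with probabilities $q_i$.

There exist an agent that acquires only $X_v$ and laws $P_+,P_-\in\mathcal M$ with the same parallel mechanism, such that:

1. under either law, the propensity vector has $\chi^2$-divergence at most $s$ from the law of $\pi$ under $Q$;
2. $|J(P_+)-J(P_-)|\ge\frac12\sqrt{s\theta}$;
3. the two laws of one record have total variation distance at most $\lambda^k$.

If $n\lambda^k\le1/2$, every estimator has risk at least $\frac18\sqrt{s\theta}$ under one of these laws.

The proof is in Appendix B.

### 5.2 Characterization of the Risk

**Theorem 5.** *(Percolation determines the minimax risk).* Let $G$ be any graph satisfying Section 3.3, and let $\mu$ be any $\varepsilon$-noisy pattern distribution. Suppose that $\kappa\le\varepsilon/32$ and $m\ge2^{\Delta+1}$. For all $n\ge2$,

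$$
\boxed{\ \frac{\sqrt s}8\sqrt{\theta_\mu\big(\lceil2\ell\rceil;\,2\kappa/\varepsilon\big)}\ \le\ \mathcal R_n(\mathcal M(\mu))\ \le\ C\sqrt{\theta_\mu(\lceil c\ell\rceil)}+\kappa^{-C}n^{-1/4}.\ }
$$

The upper bound needs none of the three conditions on $\mu$, $\kappa$ and $m$. The lower bound holds with a known parallel mechanism and an agent that acquires one feature.

*Proof. Upper bound.* For $P\in\mathcal M(\mu)$, Cauchy–Schwarz gives $P_R(E)\le\sqrt{2\mu(E)}$ for every event $E$. Take $k=B\lceil c\ell\rceil$. Theorem 1 and (3) give

$$
|J-J^1_k|\le m^{B+1}\sqrt{2B\,\theta_\mu(\lceil c\ell\rceil)}.
$$

Adding (5) proves the bound.

*Lower bound.* Let $T$ index the product laws in the mixture $\mu$. Let $w_i\in[\varepsilon,1-\varepsilon]$ be their missing probabilities. Given $T$, draw $\pi_i\in\{\kappa,1-\kappa\}$ independently, with

$$
\Pr(\pi_i=\kappa\mid T)=t_i:=\frac{w_i-\kappa}{1-2\kappa}\le2w_i.
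$$

This defines $Q$. All moments in the rest of the proof are conditional on $T$.

We have $\mathbb E\pi_i=1-w_i$, so independent indicators with propensity vector $\pi$ have marginal law $\mu$. Put $\sigma=\kappa(1-\kappa)$. Since $\pi_i(1-\pi_i)=\sigma$, we have $\mathbb E\pi_i^2=1-w_i-\sigma$. Therefore

$$
q_i=w_i-\frac{(1-w_i)\sigma}{1-w_i-\sigma}\ \ge\ w_i-2\kappa\ \ge\ w_i\Big(1-\frac{2\kappa}\varepsilon\Big)\ \ge\ \frac{w_i}2. \tag{8}
$$

The variable $z_i\pi_i$ has mean zero. It is positive only when $\pi_i=\kappa$, and is then at most $\kappa$. Hence

$$
\mathbb E|z_i|\pi_i\le2t_i\kappa\le8\kappa q_i\le\sqrt\kappa\,q_i,
$$

where the last step uses $\kappa\le1/64$.

Apply Theorem 4 with $\lambda=\sqrt\kappa$ and $k=\lceil2\ell\rceil$, so that $n\lambda^k\le1/2$. By its first conclusion and data processing, both laws belong to $\mathcal M(\mu)$. The event $|K(v)|\ge k$ is increasing in the missing set. By (8), a suitable choice of $v$ therefore gives $\theta\ge\theta_\mu(k;2\kappa/\varepsilon)$. ∎

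**Remark.** A cluster of size at least $k$ contains $k$ features that are connected to its root among themselves. None of them is restored with probability $(1-\gamma)^k$. Thus

$$
\theta_\mu(k;\gamma)\ge(1-\gamma)^k\,\theta_\mu(k). \tag{9}
$$

The restoration in Theorem 5 costs only a constant factor when $\kappa\ell=O(\varepsilon)$.

## 6 Signed Weights for Heavy Missingness Scenarios

In many AFA datasets, most features are missing and the missing clusters are large. Theorem 5 then says that the graph and the patterns alone cannot support evaluation. Information about the distribution of the propensity scores can change this.

Let $\nu$ be a distribution on $[\kappa,1-\kappa]$. Let $\mathcal M_{\rm par}(\nu)$ consist of the laws in $\mathcal M$ that have a parallel mechanism and whose propensity vector $(\pi_i(X,Y))_{i\in V}$ has $\chi^2$-divergence at most $s$ from $\nu^{\otimes V}$. The functions $\pi_i$ remain unknown. Define the *dispersion*

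$$
q(\nu)=\frac{\operatorname{Var}_\nu\pi}{\mathbb E_\nu\pi^2}.
$$

It is at most the missing rate $1-\mathbb E_\nu\pi$. It does not change when all scores are multiplied by a constant.

**Theorem 6.** *(Minimax risk in terms of dispersion).* Put $q=q(\nu)$. On every graph satisfying Section 3.3,

$$
\mathcal R_n(\mathcal M_{\rm par}(\nu))\le C\sqrt{\theta_q(\lceil c\ell\rceil)}+\kappa^{-C}n^{-1/4}.
$$

Suppose also that $\nu$ has $L$ support points, that $m\ge2L^\Delta$, and that $\mathbb E_\nu\pi^2<q$. With $\lambda=\sqrt{\mathbb E_\nu\pi^2/q}$,

$$
\mathcal R_n(\mathcal M_{\rm par}(\nu))\ge\frac{\sqrt s}8\sqrt{\theta_q\Big(\Big\lceil\frac{\log(2n)}{\log(1/\lambda)}\Big\rceil\Big)}.
$$

For a given $q>0$, the condition $\mathbb E_\nu\pi^2<q$ holds whenever the missing rate exceeds $1-q$.

*Proof.* Use (4) with $b=\mathbb E_\nu\pi^2/\mathbb E_\nu\pi$ and $k=B\lceil c\ell\rceil$. The weights may now be negative. With $z_i=1-\pi_i/b$, conditional independence of the indicators gives

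$$
\mathbb E[\rho^b_{S,k}\mid X,Y]=\sum_{\substack{A\text{ admissible}\\|A|<k}}\ \prod_{i\in A}z_i\prod_{i\in\bar A\setminus A}(1-z_i)=1-\Phi_{S,k}(z).
$$

The second equality holds because both sides are multilinear and, by (2), agree on $\{0,1\}^V$. By Cauchy–Schwarz, Lemma 3 and (3),

$$
\mathbb E_P|\Phi_{S,k}(z)|\le\sqrt{2\,\mathbb E_{\nu^{\otimes V}}\Phi_{S,k}(z)^2}\le\sqrt{2B\,\theta_q(\lceil c\ell\rceil)}.
$$

Equations (1) and (5) now give the upper bound.

For the lower bound, $\mathbb E_\nu|z|\pi\le\sqrt{q\,\mathbb E_\nu\pi^2}=\lambda q$. Apply Theorem 4 with constant $T$ and $\pi\sim\nu^{\otimes V}$. ∎

## 7 Thresholds and Critical Rates

Let $G_\infty$ be an infinite, connected, vertex-transitive undirected graph of degree $\Delta$. Let $G$ range over its finite connected induced subgraphs with at least two vertices, with $N(i)$ the neighbors of $i$ in $G$. We consider two settings.

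* **Setting I:** the model of Theorem 5, where $\mu$ has independent indicators with missing rate $q\in(0,1)$, and $\varepsilon=\min(q,1-q)$.
* **Setting II:** the model of Theorem 6, with $q=q(\nu)$.

In each setting, assume the hypotheses of the corresponding lower bound. Let $\mathcal R_n^*$ be the supremum of the minimax risk over $G$. In this section, constants may depend on $G_\infty$ and on the fixed model parameters.

**Corollary 7.** *(Three regimes).*

1. If $q<p_c$, then $\mathcal R_n^*\le Cn^{-\alpha}$ for some $\alpha>0$.
2. If $q>p_c$, then $\inf_n\mathcal R_n^*>0$. On large cubic boxes of $\mathbb Z^D$ with $d$ sites, the risk is bounded away from zero for all $n\le e^{cd}$. In Setting I, both claims assume that $\kappa$ is small enough that $q(1-2\kappa/\varepsilon)>p_c$.
3. On the triangular lattice with $q=1/2$,
$$
\mathcal R_n^*=(\log n)^{-5/182+o(1)}.
$$
This holds for fixed $\nu$ in Setting II, and for $\kappa=1/\log n$ in Setting I.

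*Proof.* Whether a cluster has at least $k$ vertices is decided within distance $k$ of its root. Hence $\sup_G\theta_q(k)$ equals the cluster tail on $G_\infty$.

For part 1, insert (P1) in the upper bounds.

For part 2, the cluster tail in each lower bound is at least the probability of an infinite cluster, which is positive. On large boxes, (P2) gives $\sum_v\Pr(|K(v)|\ge ad)\ge ad/2$. Some vertex therefore has $\Pr(|K(v)|\ge ad)\ge a/2$. The cluster sizes in the lower bounds are at most $ad$ when $n\le e^{cd}$ and $c$ is small.

For part 3, the cluster sizes in both bounds are $(\log n)^{1+o(1)}$, and the additive term is $n^{-1/4+o(1)}$. In Setting I we have $\kappa\ell\to0$, so (9) removes the restoration. Now apply (P3). ∎

All three regimes can occur at the same missing rate. In each row below, $G_\infty$ is the triangular lattice and $\nu$ gives a missing rate of 90%.

| Values of $\pi$ | Probabilities | $q(\nu)$ | $\mathcal R_n^*$ in Setting II |
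|---|---|---|---|
| $0.05,\ 0.15$ | $1/2,\ 1/2$ | $0.2$ | $O(n^{-\alpha})$ |
| $0.05,\ 0.30$ | $4/5,\ 1/5$ | $0.5$ | $(\log n)^{-5/182+o(1)}$ |
| $0.02,\ 0.82$ | $9/10,\ 1/10$ | $\approx0.85$ | bounded away from zero |

## 8 Discussion and Future Work

*1) Is an identified graph enough for evaluation?* Every model in this paper is identified. Yet on a square grid, where each indicator depends on at most four features, exponentially many records may be needed. The agent in the lower bound reads one feature, so the same limit applies to estimating the joint distribution of one feature and the label.

*Conclusion:* A graphical identification check should be accompanied by a check of the missing clusters.

*2) Can this check be made from the data?* Clusters are functions of the graph and the observed indicators. For a particular agent, Theorem 2 applied with constant cost $1$ estimates the width $\tau_k$ of the interval in Theorem 1.

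*Conclusion:* The part of the cost that the estimator leaves out can be bounded from the data.

*3) What do the lower bounds not say?* They are worst-case statements over feature distributions and mechanisms with the given graph. Their construction uses interactions among all neighbors of a feature, so parametric restrictions could make evaluation easier. The two laws have pattern distributions close to $\mu$, but not necessarily equal to it. The constants multiplying $\log n$ in the two bounds also differ.

*Conclusion:* Improving substantially on the cluster tail requires assumptions beyond those of the model.

Open directions include continuous features with unknown propensity scores, graphs with colluders, and a lower bound with the pattern distribution fixed exactly.

## 9 Conclusion

For bounded-degree no self-censoring models, the accuracy of AFA performance evaluation is governed by missing clusters of logarithmic size. Smaller clusters can be corrected by local weighting. Larger clusters can conceal a change in the agent's cost from every estimator. This holds graph by graph, and it turns percolation thresholds and critical exponents into statistical thresholds and minimax rates.

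## Appendix A: Proof of Theorem 2

For a feature $i$, put $H=\{i\}\cup N(i)$ and $W=H\cup N(H)$. Then $|W|\le(1+\Delta)^2$. The *local record* consists of $Y$, $R_W$ and the observed features in $W$.

**Lemma 8.** *(Local stability of propensity scores).* Suppose that the laws of the local record under $P,P'\in\mathcal M$ differ by $\eta$ in $\ell_1$. Then

$$
\mathbb E_P\max_r|\pi_i(X,Y,r)-\pi_i'(X,Y,r)|\le\kappa^{-C}\eta.
$$

*Proof.* For $U\subseteq H$, let $r^U$ have zeros exactly on $U$. Define

$$
O_U=\frac{\pi_\beta(r^U\mid x,y)}{\pi_\beta(\vec1\mid x,y)},\qquad I_U=\prod_{F\subseteq U}O_F^{(-1)^{|U\setminus F|}}.
$$

These are functions of $(x_W,y)$. Möbius inversion gives $O_U=\prod_{F\subseteq U}I_F$, with $I_\emptyset=1$.

For $j\in U$, the function $I_U$ is a product of ratios $O_{F\cup\{j\}}/O_F$ and their inverses. Each ratio is a value of the odds $1/\pi_j-1$, which lies in $[\kappa,1/\kappa]$ and does not depend on $x_j$. Hence $I_U$ does not depend on $x_U$. Also, for some $\Lambda=\kappa^{-C_2}$, every product of distinct $I_F$ lies in $[1/\Lambda,\Lambda]$. The same holds for the primed quantities defined from $P'$.

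Put $p(x_W,y)=P(X_W=x_W,Y=y,R_W=\vec1)$, which is an observed probability. The switching argument from Theorem 1 gives

$$
P(X_{W\setminus U}=x_{W\setminus U},\,Y=y,\,R_U=\vec0,\,R_{W\setminus U}=\vec1)=I_UD_U,
\qquad D_U=\sum_{x_U}p\prod_{F\subsetneq U}I_F.
$$

The left side is also observed. Therefore $\sum|I_UD_U-I_U'D_U'|\le\eta$, where the sum runs over $(x_{W\setminus U},y)$.

Let $e_U=\sum_{x_W,y}p\,|I_U-I_U'|$. Telescoping the products gives

$$
\sum|D_U-D_U'|\le\Lambda\eta+\Lambda^2\sum_{F\subsetneq U}e_F.
$$

Since $\sum_{x_U}p\le\Lambda D_U$, we obtain

$$
e_U\le\Lambda\sum D_U|I_U-I_U'|\le\Lambda\eta+\Lambda^3\eta+\Lambda^4\sum_{F\subsetneq U}e_F.
$$

Starting from $e_\emptyset=0$, induction yields $e_U\le\kappa^{-C_3}\eta$ for all $U\subseteq H$.

When the missing neighbors of $i$ form the set $U\subseteq N(i)$, the odds $1/\pi_i-1$ equal $\prod_{F\subseteq U}I_{F\cup\{i\}}$. The map from odds to probability is 1-Lipschitz. Finally, positivity gives $P(X_W=x_W,Y=y)\le\kappa^{-|W|}p(x_W,y)$. Telescoping once more and summing over $U$ proves the lemma. ∎

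**Step 1: fitting the scores.** For each $i$, choose $P'\in\mathcal M$ whose local record law is closest in $\ell_1$ to the empirical law of the first half of the data. A minimizer exists by compactness. Set $\hat\pi_i=\pi_i'$.

The local record has at most $m(m+1)^{|W|}$ values, so its empirical law has expected $\ell_1$ error at most $Cn^{-1/2}$. The fitted law has at most twice this error. By Lemma 8,

$$
\delta:=\max_i\mathbb E\max_r|\hat\pi_i(X,Y,r)-\pi_i(X,Y,r)|\le\kappa^{-C_4}n^{-1/2}.
$$

Here the expectation covers the first half of the data and an independent $(X,Y)$.

**Step 2: bounding the weights.** A cluster of size less than $k$ is determined by inspecting at most $B+\Delta k$ indicators with a fixed exploration rule. Thus (4) has at most $2^{B+\Delta k}$ terms, each with $|\bar A|\le B+\Delta k$. Since $|b/\pi_i-1|\le1/\kappa$, both $|\rho^b_{S,k}|$ and $|\hat\rho^b_{S,k}|$ are at most

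$$
M=(2/\kappa)^{B+\Delta k}\,\kappa^{-k}.
$$

Moreover, $|b/\hat\pi_i-b/\pi_i|\le|\hat\pi_i-\pi_i|/\kappa^2$. Telescoping each product gives $\mathbb E|\hat\rho^b_{S,k}-\rho^b_{S,k}|\le kM\delta$.

**Step 3: averaging.** Given the first half, $\hat J^b_k$ averages at least $n/3$ independent variables. Each is bounded by $M$ in absolute value, because $\sum_Sc_S\le1$. Using (1),

$$
\mathbb E|\hat J^b_k-J^b_k|\le M\sqrt{3/n}+m^{B+1}kM\delta\le\kappa^{-C_1k}n^{-1/2}.\qquad∎
$$

## Appendix B: Proof of Theorem 4

Write $\Phi=\Phi_{\{v\},k}$. Put $g=\sqrt{s/\theta}\,\Phi(z)$ if $\theta>0$, and $g=0$ otherwise. This is a function of $(T,\pi)$. Lemma 3, applied conditionally on $T$, gives

$$
\mathbb E_Qg=\sqrt{s\theta},\qquad \mathbb E_Qg^2\le s.
$$

In particular, $Z:=1+\mathbb E_Q|g|$ lies in $[1,2]$.

**Step 1: the two laws.** Introduce a sign $\xi\in\{-1,1\}$ and define

$$
P_\pm(dT,d\pi,\xi)=\frac{1+|g|\pm\xi g}{2Z}\,Q(dT,d\pi). \tag{10}
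$$

These measures are nonnegative and have total mass one. Let $Y$ be an independent uniform sign.

**Step 2: features and mechanism.** Identify $\mathcal A$ with $\mathbb Z_L$. Independently for each $i$, draw shares $(u_{ij})_{j\in N(i)}$ uniformly among the vectors over $\mathbb Z_L$ whose sum encodes $\pi_i$.

Feature $X_j$ stores the shares $u_{ij}$ of all $i$ with $j\in N(i)$. Feature $X_v$ also stores $Y\xi$. Each feature takes at most $2L^\Delta$ values. Any unused values of the alphabet are read as zero shares.

The mechanism observes each feature $i$ independently, with the probability encoded by $\sum_{j\in N(i)}u_{ij}$. This probability is a fixed function of $X_{N(i)}$. Hence both laws belong to $\mathcal M$ and have the same parallel mechanism.

Under either law, $(T,\pi)$ has density $(1+|g|)/Z$ with respect to $Q$. The variance of this density is at most $s$. Marginalizing out $T$ proves conclusion 1.

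**Step 3: the costs.** The agent acquires $X_v$ at no cost and predicts $Y\xi$. It pays one for an error, which occurs exactly when $\xi=-1$. By (10),

$$
J(P_\pm)=\frac12\mp\frac{\mathbb E_Qg}{2Z}.
$$

The difference is $\sqrt{s\theta}/Z\ge\sqrt{s\theta}/2$. This proves conclusion 2.

**Step 4: what a record reveals.** If $\theta=0$, the two laws coincide, so assume $\theta>0$. On $\{R_v=0\}$ the record does not involve $\xi$. The two record laws agree there, because (10) has the same $(T,\pi)$-marginal for both signs.

For a pattern $r$, put

$$
\mathcal I(r)=\{i:\ r_j=1\text{ for all }j\in N(i)\}.
$$

If $i\notin\mathcal I(r)$, at least one share of $\pi_i$ is missing. The visible shares of $\pi_i$ are then uniform, whatever its value. Thus, on $\{R_v=1\}$, the record is a randomized function of $(\xi,R,\pi_{\mathcal I(R)})$, and this function is the same under both laws.

Extend $Q$ by drawing $R_i\sim\text{Bernoulli}(\pi_i)$ independently. The difference of the two densities in (10) is $\xi g/Z$. Revealing $T$ can only increase total variation, so

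$$
\mathrm{TV}\le\sqrt{\frac s\theta}\ \sum_{r:\,r_v=1}\mathbb E_Q\Big|\,\mathbb E_Q\big[\Phi(z)\,\mathbb I(R=r)\ \big|\ T,\pi_{\mathcal I(r)}\big]\Big|. \tag{11}
$$

**Step 5: cancellation.** Explore a configuration $\omega\in\{0,1\}^V$ as follows. First inspect $v$. Then repeatedly inspect the smallest uninspected member of $N(A)$, where $A$ is the set of missing features found so far. Stop when $|A|=k$ or when nothing remains to inspect.

Let $\mathcal L$ be the set of outcomes $(A,D)$ with $|A|=k$, where $D$ is the set of inspected features that were not missing. These outcomes partition the event $\{|K(v)|\ge k\}$. Uniqueness of the multilinear extension gives

$$
\Phi(z)=\sum_{(A,D)\in\mathcal L}\ \prod_{i\in A}z_i\prod_{i\in D}(1-z_i). \tag{12}
$$

In every term, $v\in A$, and each member of $A$ is reachable from $v$ within $A$.

Fix one term and a pattern $r$ with $r_v=1$ and $r_A\ne\vec1$. Follow a path in $A$ from $v$ to a feature that is missing in $r$. Some step $i\to j$ of this path has $r_i=1$ and $r_j=0$. Then $i\notin\mathcal I(r)$, so $\pi_i$ is integrated out in (11).

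Given $T$, the coordinates are independent, and coordinate $i$ contributes the factor

$$
\mathbb E_Q[z_i\,\mathbb I(R_i=1)\mid T]=\mathbb E_Q[z_i\pi_i\mid T]=0.
$$

A term of (12) therefore contributes to (11) only when all of $A$ is observed.

**Step 6: the remaining terms.** We have $1-z_i=\pi_i/b_i>0$, with conditional mean $1-q_i$. The triangle inequality and (7) give

$$
\begin{aligned}
\mathrm{TV}
&\le\sqrt{\frac s\theta}\ \mathbb E_Q\sum_{(A,D)\in\mathcal L}\ \prod_{i\in A}\mathbb E_Q\big[|z_i|\pi_i\mid T\big]\prod_{i\in D}(1-q_i)\\
&\le\sqrt{\frac s\theta}\ \lambda^k\ \mathbb E_Q\sum_{(A,D)\in\mathcal L}\ \prod_{i\in A}q_i\prod_{i\in D}(1-q_i)
\ =\ \lambda^k\sqrt{s\theta}\ \le\ \lambda^k.
\end{aligned}
$$

This proves conclusion 3.

**Step 7: the risk.** The two laws of $n$ records have total variation distance at most $n\lambda^k\le1/2$. For any estimator,

$$
\mathbb E_+|\hat J-J(P_+)|+\mathbb E_-|\hat J-J(P_-)|\ \ge\ |J(P_+)-J(P_-)|\,(1-n\lambda^k)\ \ge\ \frac{\sqrt{s\theta}}4.
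$$

One of the two risks is therefore at least $\sqrt{s\theta}/8$. ∎
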